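\documentclass{article}

\usepackage[a4paper, margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\tv}{\mathrm{tv}}
\newcommand{\LR}{\mathcal{LR}}
\newcommand{\DR}{\mathcal{DR}}
\title{Update Rate versus Mixing Time\\ in Time-varying MDPs with Few States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

We determine the cost of learning a time-varying Markov decision process whose state is seen only intermittently. The kernel drifts by at most $\varepsilon$ per step, each action contracts total variation by a factor $1-1/D$, and updates arrive independently at rate $1/\Delta$. Regret over $T\ge 2D$ steps is measured against the best policy that knows the kernels and sees the same states. For fixed numbers of states and actions, the minimax regret is
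\[
\min\bigl\{T,\ \sqrt{NT}+T(\varepsilon DN)^{1/3}\bigr\},\qquad N=\max\{D,\Delta\},
\]
up to a power of $\log T$. Up to this factor, one update per mixing time is therefore as good for learning as continuous observation. If the learner also sees its rewards, the formula holds with $N=D$ for every update schedule. The lower bound also applies to the dynamic regret of Musavi and Ornik. The upper bound, which is not computationally efficient, rests on the Fourier growth of bounded-width branching programs. A second lower bound shows that the power of the logarithm must grow at least linearly with the number of states. For $\Delta\le D$, it also shows that $O(\log\Delta/\log\log\Delta)$ states can keep the regret linear until time $D\Delta^{1-o(1)}$.

\section{Introduction}\label{sec:intro}

An agent that seldom measures the state of a drifting system pays twice. It acts without knowing where the system is, and it gathers few data about how the system moves. The first cost remains even when the dynamics are known. This paper concerns the second.

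Two time scales govern this cost: the mean time $\Delta$ between updates, and the time $D$ that the system needs to forget its state. Each is known to slow learning by itself, which raises the following question.

\begin{center}
\emph{Do rare updates and slow mixing compound, or does only the worse of the two matter?}
\end{center}

For bandits whose means drift by $\varepsilon$ per step, the optimal regret per step is of order $\varepsilon^{1/3}$~\cite{besbes}. It becomes $(\varepsilon\Delta)^{1/3}$ when only a fraction $1/\Delta$ of the feedback can be queried~\cite{lili}. For fully observed Markov decision processes (MDPs) of diameter $D$, there is a lower bound of order $(\varepsilon D^2)^{1/3}$~\cite{mao}, which builds on~\cite{jaksch}. Each of these results involves at most one of the two scales. Multiplying their effects would suggest the rate $(\varepsilon D^2\Delta)^{1/3}$.

Missing state observations have mostly been studied without drift. Planning with a known model is treated in~\cite{chenliew}, and square-root regret bounds for episodic learning appear in~\cite{chen,ryabchenko}. In a separate direction, long horizons are known to add little to the number of episodes needed in tabular learning~\cite{wang,liwangyang}. Those horizon-free results rely on seeing every transition.

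Musavi and Ornik~\cite{mo} combine drift with intermittent information in a time-varying MDP (TVMDP). Their agent records one transition at each update, fits a kernel by constrained maximum likelihood~\cite{ornik}, and replans. Their dynamic regret bound has a term that is linear in the drift and in the time between updates, and it contains the estimation error as an unevaluated quantity. A later paper~\cite{musavi2} uses a bound of the same kind to schedule the updates. Neither paper gives a lower bound.

\paragraph{Our Contribution.}
We assume that every action mixes in one step at rate $1/D$, and we isolate the part of the dynamic regret that is due to ignorance of the kernels. For fixed numbers of states and actions, we find its minimax value up to logarithmic factors (Theorems~\ref{th:lower} and~\ref{th:upper}). With randomly timed updates, the drift costs
\[
\bigl(\varepsilon D\max\{D,\Delta\}\bigr)^{1/3}
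\]
per step whenever this quantity is below one. Thus the two scales do not compound. With visible rewards, the cost is $(\varepsilon D^2)^{1/3}$ for every schedule, including one with no updates.

The lower bound adapts the constructions cited above. The main work is to show that nothing worse can happen. Between updates the agent chooses among exponentially many action sequences, and their outcomes are polynomials of high degree in the kernel. We show that all these functions lie close to a single linear space of polylogarithmic dimension. The proof simulates the controlled chain by a branching program that reads slightly biased coins, as in the coin problem~\cite{brody}, and applies a theorem of Chattopadhyay, Hatami, Reingold and Tal~\cite{chrt}.

We then construct examples in which the logarithmic factors are necessary (Theorem~\ref{th:lock}). Their degree must grow at least linearly with the number of states. For $\Delta\le D$ and $O(\log\Delta/\log\log\Delta)$ states, the two scales do compound in the time needed to learn, even without drift.

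Section~\ref{sec:prob} gives the model, the algorithm and the regret criterion. Section~\ref{sec:regret} states and discusses the results. All proofs are in the appendices.

\paragraph{Notation.}
We write $\|\cdot\|_\tv$ for total variation distance and $\delta_s$ for the point mass at $s$. The span of a function is its maximum minus its minimum. For controlled kernels, $\|P-Q\|:=\max_{s,a}\|P(\cdot\mid s,a)-Q(\cdot\mid s,a)\|_\tv$. The stochastic matrix of action $a$ is $Q_a$, and distributions are row vectors. The letter $c$ denotes positive absolute constants, and $C$ denotes constants that depend only on the numbers of states and actions.

\section{Problem Setting}\label{sec:prob}

A TVMDP has a set $\mathcal S$ of $S\ge2$ states, a set $\mathcal A$ of $A\ge 2$ actions, known rewards $r_t:\mathcal S\times\mathcal A\to[0,1]$, and unknown kernels $P_t$, for $0\le t<T$. The kernels are fixed in advance and satisfy
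\begin{equation}\label{eq:drift}
\|P_{t+1}-P_t\|\le\varepsilon .
\end{equation}
Up to a factor $S$, this is the entrywise condition of~\cite{mo} with a constant drift bound. The rewards may vary arbitrarily in time.

\begin{assumption}[Mixing under each action]\label{ass:mix}
For an integer $D\ge2$, every $P_t$ belongs to the set $\mathcal K_D$ of kernels $Q$ with
\[
\|Q(\cdot\mid s,a)-Q(\cdot\mid s',a)\|_\tv\le1-1/D\qquad\text{for all }s,s',a .
\]
\end{assumption}

The mixing assumption of~\cite{mo} compares the algorithm's policy with the optimal one, whereas Assumption~\ref{ass:mix} is a property of the TVMDP alone. In our lower bounds, any two rows of $P_t$ overlap in mass at least $1/D$. Those examples therefore satisfy both assumptions, for every algorithm.

Time $t$ is an \emph{update time} if $\xi_t=1$, where the $\xi_t$ are independent Bernoulli variables with known means $p_t$, independent of the transition noise. Taking $p_t\in\{0,1\}$ gives any deterministic schedule. The agent knows $s_0$ and learns $\xi_t$ at time $t$. As in~\cite{mo}, an update reveals $s_t$ before the agent acts and $s_{t+1}$ afterwards.

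The agent of~\cite{mo} receives a reward at every step but draws no information from it. We treat both possibilities.
\begin{itemize}
\item \textbf{Hidden rewards.} Nothing else is revealed, and $p_t=1/\Delta$ for all $t$. We set $N:=\max\{D,\Delta\}$.
\item \textbf{Visible rewards.} The number $r_t(s_t,a_t)$ is revealed after every step, and the $p_t$ are arbitrary. We set $N:=D$.
\end{itemize}
The agent knows $T$, $D$ and $\varepsilon$. Throughout, $T\ge2D$.

\subsection{Algorithm Development}

Our upper bound is trivial if $N\ge T$ or $\varepsilon DN\ge1$, so suppose that neither holds. Let
\[
L_0:=\min\bigl\{T,\ N^{1/3}(\varepsilon D)^{-2/3}\bigr\},\qquad
\kappa:=\bigl\lfloor\sqrt{L_0/D}\bigr\rfloor,\qquad L:=\kappa^2D ,
\]
with $L_0=T$ if $\varepsilon=0$. Then $L_0\ge N$ and $L_0/4\le L\le L_0$.

We divide time into \emph{windows} of $L$ steps, each window into $\kappa$ \emph{rounds}, and each round into $\kappa$ \emph{blocks} of $D$ steps. The last window is completed with zero rewards and a constant kernel. The algorithm uses one model per round and, as in~\cite{besbes}, discards its data after each window.

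\subsubsection{Planning with a Candidate Kernel}

For a round $[u,v)$ and a kernel $Q$, define functions of a distribution $b$ on $\mathcal S$ by $V^Q_v\equiv0$ and
\begin{equation}\label{eq:dp}
\begin{aligned}
V^Q_t(b)={}&p_t\sum_s b(s)\max_a\Bigl[r_t(s,a)+\sum_{s'}Q(s'\mid s,a)V^Q_{t+1}(\delta_{s'})\Bigr]\\
&+(1-p_t)\max_a\Bigl[\sum_sb(s)r_t(s,a)+V^Q_{t+1}(bQ_a)\Bigr].
\end{aligned}
\end{equation}
This is the dynamic program for control from the revealed states when the kernel is $Q$.

Fix a state $s^\circ$. If the last update in $[u,t)$ occurred at time $\tau$, put $\theta_t:=\tau+1$ and $m_t:=s_{\tau+1}$. If there was none, put $\theta_t:=u$ and $m_t:=s^\circ$. For any kernel $Q'$ let
\begin{equation}\label{eq:belief}
b^{Q'}_t:=\delta_{m_t}Q'_{a_{\theta_t}}\cdots Q'_{a_{t-1}} .
\end{equation}
The \emph{controller for $Q$} keeps the belief $b_t:=b_t^Q$. If $\xi_t=1$, it plays a maximizer of the first bracket in~\eqref{eq:dp} at $s=s_t$. If $\xi_t=0$, it plays a maximizer $a^0_t$ of the second bracket at $b=b_t$. All ties are broken by a fixed rule. Note that $a^0_t$ can be computed whatever the value of $\xi_t$.

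\subsubsection{Estimation from Whole Blocks}

With visible rewards let $\hat r_t:=r_t(s_t,a_t)$. With hidden rewards let
\[
\hat r_t:=\xi_t\bigl[r_t(s_t,a_t)+(\Delta-1)\,r_t(s_t,a^0_t)\bigr].
\]
Consider a block that starts at time $t$, in a round whose model is $Q$. Its \emph{residual} is
\[
Y_t:=\sum_{i=t}^{t+D-1}r_i(s_i,a_i)+V^Q_{t+D}(b_{t+D})-V^Q_t(b_t).
\]
Replacing the rewards by $\hat r_i$ gives an observable quantity $\hat Y_t$.

Each kernel $Q'$ makes a prediction $f_t(Q')$. This is the expected residual when the controller for $Q$ runs the block from its current belief, $s_t$ is drawn from $b_t^{Q'}$, and the transitions follow $Q'$. The function $f_t$ is known at the start of the block, and~\eqref{eq:dp} gives
\begin{equation}\label{eq:zero}
f_t(Q)=0 .
\end{equation}

Let $\mathcal N\subset\mathcal K_D$ be a $T^{-2}$-net of $\mathcal K_D$ with $\log|\mathcal N|\le C\log T$. Let $\sigma_t(Q',Q'')$ equal $1$ if $f_t(Q')\ge f_t(Q'')$, and $-1$ otherwise. The confidence set is
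\begin{equation}\label{eq:conf}
\mathcal C:=\Bigl\{R\in\mathcal N:\ \max_{Q',Q''\in\mathcal N}\Bigl|\sum_t\sigma_t(Q',Q'')\bigl(\hat Y_t-f_t(R)\bigr)\Bigr|\le\beta\Bigr\},
\end{equation}
where the sum runs over the completed blocks of the current window and
\[
\beta:=C_0\bigl(\sqrt{NL}\,\log T+\varepsilon DL^2\bigr)
\]
for a sufficiently large $C_0=C_0(S,A)$. Testing models on predicted values follows~\cite{ayoub}, and the use of signs follows minimum-distance estimation~\cite{yatracos}.

\begin{algorithm}[ht]
\caption{Optimistic Control with Block Residuals}\label{al:main}
\begin{algorithmic}[1]
\FOR{each window}
\STATE Discard all stored data
\FOR{each round $[u,v)$ of the window}
\STATE Form $\mathcal C$ by~\eqref{eq:conf}; if it is empty, replace it by $\mathcal N$
\STATE Choose $Q\in\mathcal C$ that maximizes $V^Q_u(\delta_{s^\circ})$
\STATE Run the controller for $Q$ on $[u,v)$ and store $(f_t,\hat Y_t)$ for each block
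\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Objective}

Let $J^{\mathrm{alg}}_T(s)$ be the agent's expected total reward from $s_0=s$. Let $J^\star_T(s)$ be the optimum for a policy that knows all kernels and sees all states. Let $J^{\mathrm{upd}}_T(s)$ be the optimum for a policy that knows all kernels but observes only $s_0$ and the updates. The latter class contains every policy that acts on the most recently observed state, which is the form used in~\cite{mo}. The dynamic regret of~\cite{mo} and the \emph{learning regret} are
\[
\DR(T):=\max_s\bigl(J^\star_T(s)-J^{\mathrm{alg}}_T(s)\bigr),\qquad
\LR(T):=\max_s\bigl(J^{\mathrm{upd}}_T(s)-J^{\mathrm{alg}}_T(s)\bigr).
\]
They satisfy
\begin{equation}\label{eq:split}
\LR(T)\le\DR(T)\le\LR(T)+\max_s\bigl(J^\star_T(s)-J^{\mathrm{upd}}_T(s)\bigr).
\end{equation}

The last term does not involve the algorithm, and it can be linear in $T$ even without drift. For example, if the states are independent fair bits and the reward is for guessing the current one, every unseen state costs $1/2$. The corresponding state-mismatch term occurs in the proof in~\cite{mo}, though not in the stated theorem, and it is kept explicitly in~\cite{musavi2}.

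\section{Regret Analysis}\label{sec:regret}

The rate that we establish is
\[
\Phi:=\min\bigl\{T,\ \sqrt{NT}+T(\varepsilon DN)^{1/3}\bigr\}.
\]
The first two theorems hold in both feedback models, for all $D\ge2$, $T\ge2D$ and $\varepsilon\ge0$.

\begin{theorem}\label{th:lower}
For every agent there is a TVMDP with two states and two actions, satisfying~\eqref{eq:drift} and Assumption~\ref{ass:mix}, on which
\[
\DR(T)=\LR(T)\ge c\,\Phi .
\]
\end{theorem}

Adding copies of a state or an action extends this to all $S,A\ge2$.

\begin{theorem}\label{th:upper}
On every TVMDP that satisfies~\eqref{eq:drift} and Assumption~\ref{ass:mix}, Algorithm~\ref{al:main} has
\[
\LR(T)\le C\,(\log T)^{6S^4A}\,\Phi ,
\]
where $C$ depends only on $S$ and $A$.
\end{theorem}

The next result shows that a factor of this form cannot be avoided.

\begin{theorem}\label{th:lock}
Let $J,K\ge1$ be integers, let $p_t=1/\Delta$ for all $t$, and suppose that $D\ge8^J2^K$ and
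\[
4D\le T\le\frac{D}{400}\min\Bigl\{\Bigl(\frac K{12}\Bigr)^J,\ \frac{\Delta}{24^J2^K}\Bigr\}.
\]
For every agent, even one that sees its rewards, there is a time-invariant MDP with $2J+3$ states and two actions, satisfying Assumption~\ref{ass:mix}, on which $\LR(T)\ge T/200$.
\end{theorem}

The proofs are in Appendices~\ref{app:lower}, \ref{app:upper} and~\ref{app:lock}. The theorems have the following consequences.

\begin{itemize}
\item \textbf{Dependence on the drift.} The explicit drift terms in~\cite{mo} are linear in $\varepsilon$. By Theorem~\ref{th:lower}, no choice of estimator or planner makes the whole regret linear in $\varepsilon$. When $\varepsilon DN\le1$, the worst-case cost per step is at least $c(\varepsilon DN)^{1/3}$, even on instances where knowing the state has no value for control.

\item \textbf{Dependence on the update rate.} With hidden rewards, $\Phi$ is the same for all $1\le\Delta\le D$, and beyond that range its drift term grows as $\Delta^{1/3}$. With visible rewards, $\Phi$ does not depend on the schedule. For fixed $S$ and $A$, and up to logarithmic factors, any further worst-case effect of rare updates comes from the last term of~\eqref{eq:split}.

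\item \textbf{The one-step likelihood.} The likelihood in~\cite{mo} scores only the transitions $s_t\to s_{t+1}$ at update times. In the time-invariant example behind Theorem~\ref{th:lower}, a step changes the state with probability at most $3/(2D)$. If $p_t=1/\Delta$ and $T\le D\Delta/3$, then with probability at least $1/2$ no recorded transition changes the state. The identity kernel then maximizes the likelihood throughout, whichever action is better. At $T\approx D\Delta/3$, Algorithm~\ref{al:main} already has average regret $\min\{D,\Delta\}^{-1/2}$ up to logarithmic factors, because it uses the changes that occur between updates.

\item \textbf{The number of states.} In Theorem~\ref{th:lock}, fix $J$ and take $\Delta=D\to\infty$ and $K=\lfloor\frac12\log_2D\rfloor$. The regret stays linear until $T$ is of order $D(\log D)^J$, where it exceeds $\Phi=\sqrt{DT}$ by a factor of order $(\log T)^{J/2}$. Hence the exponent in Theorem~\ref{th:upper} cannot be smaller than $(S-3)/4$ for odd $S\ge5$. Alternatively, let $D\ge\Delta\to\infty$, $K=\lceil\sqrt{\log\Delta}\rceil$ and $J=\lceil\log\Delta/\log(K/12)\rceil$. Then $S=O(\log\Delta/\log\log\Delta)$, and the regret stays linear until $T=D\Delta^{1-o(1)}$.
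\end{itemize}

We do not determine the best exponent between $(S-3)/4$ and $6S^4A$, nor whether the drift term alone needs such a factor. The upper bound does not cover multi-step mixing conditions or deterministic schedules with hidden rewards, and we make no claim of computational efficiency.

\appendix

\section{Helper Lemmas}\label{app:helper}

We first record what mixing implies for the value functions.

\begin{lemma}\label{lem:lip}
Define $V_t$ by~\eqref{eq:dp}, allowing a different kernel from $\mathcal K_D$ at each time. Then
\[
|V_t(b)-V_t(b')|\le D\|b-b'\|_\tv .
\]
Changing each kernel by at most $\zeta$ changes $V_t$ by at most $(v-t)D\zeta$. Moreover, $V_{t+D}(b')-V_t(b)\in[-2D,D]$ for all $b,b'$, so every residual lies in $[-2D,2D]$.
\end{lemma}

\begin{proof}
Suppose that $V_{t+1}$ is $D$-Lipschitz. For each $a$, the first bracket in~\eqref{eq:dp} has span at most $1+(1-1/D)D=D$ in $s$, and hence so does its maximum over $a$. The map $b\mapsto bQ_a$ contracts total variation by the factor $1-1/D$, so the second bracket is $D$-Lipschitz in $b$. This proves the first claim by backward induction.

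Changing the kernel at one time by $\zeta$ moves either bracket by at most $D\zeta$, and the recursion is nonexpansive in the supremum norm. This gives the second claim. The third follows from $\min V_{t+D}\le V_t\le D+\max V_{t+D}$ and the first claim.
\end{proof}

A read-once oblivious branching program of width $w$ reads bits $x_1,\dots,x_n\in\{\pm1\}$ in order. It has at most $w$ states per layer, moves between layers by arbitrary deterministic rules, and outputs $0$ or $1$ according to its last state. Write its output as $g(x)=\sum_{I\subseteq\{1,\dots,n\}}\hat g(I)\prod_{i\in I}x_i$.

\begin{lemma}[Fourier growth~\cite{chrt}]\label{lem:chrt}
For every $w$ there is a constant $C_w\ge2$ such that every such program of width $w$ and length $n\ge2$ satisfies
\[
\sum_{|I|=k}|\hat g(I)|\le(C_w\log n)^{wk}\qquad\text{for all }k\ge1 .
\]
\end{lemma}

We apply this to experiments on an unknown kernel.

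\begin{definition}[Tests]
A test of length $n$ consists of a set $\mathcal X$ of at most $S^2$ configurations, an initial configuration, a set of accepting configurations, and maps $\alpha_i:\mathcal X\to\mathcal S\times\mathcal A$ and $\nu_i:\mathcal X\times\mathcal S\to\mathcal X$ for $1\le i\le n$. When the test is run with a kernel $Q$, step $i$ draws $s'\sim Q(\cdot\mid\alpha_i(x))$ and replaces the configuration $x$ by $\nu_i(x,s')$. Its acceptance probability is a function of $Q$. We let $\mathcal F_n$ be the set of finite linear combinations of these functions whose coefficients have absolute sum at most one.
\end{definition}

Shorter tests can be padded to length $n$. Distances in $\mathcal F_n$ are taken in the supremum norm over all kernels.

\begin{lemma}[Packing bound]\label{lem:pack}
Let $E:=(2S^2+2)S^2A$. For $n\ge2$ there is an integer $M(n)\le C(\log n)^{E+1}$ such that, among any $2^{M(n)}$ functions in $\mathcal F_n$, two are within distance $1/n$.
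\end{lemma}

\begin{proof}
Put $\gamma:=1/(4n)$, $w:=2S^2$ and $\rho^{-1}:=2S\bigl(C_w\log(nS^2A)\bigr)^w$. We construct a linear space that approximates every acceptance probability $f$ to within $\gamma$.

\emph{Cells.} Given $Q$, choose in each row a most likely successor, called the default. Move to it the mass of every entry smaller than $\gamma/(2nS)$, and call the result $\tilde Q$. Then $\|Q-\tilde Q\|\le\gamma/(2n)$, so $|f(Q)-f(\tilde Q)|\le\gamma/2$. Write each positive non-default entry $e=(s,a,s')$ of $\tilde Q$ as
\[
q_e(1+z_e),\qquad q_e\text{ an integer power of }1+\rho,\quad 0\le z_e<\rho .
\]
The \emph{cell} of $Q$ records the defaults, the zero entries and the numbers $q_e$. There are at most $(C\rho^{-1}\log n)^{S^2A}$ cells.

\emph{Simulation by biased bits.} Fix a cell. For each step $i$ and entry $e$, take an independent bit $x_{i,e}\in\{\pm1\}$. Its mean is $Sz_e$ if $z_e$ is defined, and zero otherwise. To sample a row at step $i$, first draw one of the following instructions, where $e$ ranges over the positive non-default entries of that row:
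\begin{itemize}
\item with probability $q_e(1-1/S)$, take $e$;
\item with probability $2q_e/S$, take $e$ if $x_{i,e}=1$ and the default otherwise;
\item with the remaining probability, take the default.
\end{itemize}
These probabilities are valid, because the default has mass at least $1/S$ and so $\sum_eq_e\le1-1/S$. Entry $e$ is taken with probability
\[
q_e(1-1/S)+\frac{2q_e}S\cdot\frac{1+Sz_e}2=q_e(1+z_e),
\]
as required. The law of the instructions depends only on the cell.

Fix the instructions for all steps and rows. The successor of each configuration then depends on at most one of the $S^2A$ bits of that step. While reading these bits, it suffices to store a configuration and a flag that says whether it has been updated. The test is therefore a branching program $g$ of width $w$ and length $nS^2A$.

\emph{Truncation.} The mean of $g$ is $\sum_I\hat g(I)\prod_{(i,e)\in I}\E x_{i,e}$, which is a polynomial in $z$. By Lemma~\ref{lem:chrt} and the choice of $\rho$, its part of degree $k$ is at most $2^{-k}$ in absolute value. Truncate at degree $k_0:=\lceil\log_2(2/\gamma)\rceil$ and average over the instructions. On the cell, $f(Q)$ is then within $\gamma$ of a polynomial of degree at most $k_0$ in $z=z(Q)$.

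The functions that equal such a polynomial on every cell form a linear space of dimension
\[
d\le\bigl(C\rho^{-1}(k_0+1)\log n\bigr)^{S^2A}\le C(\log n)^E .
\]
By linearity, this space approximates all of $\mathcal F_n$ to within $\gamma$. Functions in $\mathcal F_n$ at pairwise distance more than $1/n$ have approximants of norm at most $2$ at pairwise distance more than $1/(2n)$. A comparison of volumes shows that there are at most $(1+8n)^d$ of them.
\end{proof}

The next lemma plays the role of the eluder bounds in~\cite{russo,liu}. We derive it from the packing bound.

\begin{lemma}\label{lem:eluder}
Suppose that every subset of the functions $F_1,\dots,F_\kappa$ has its sum in $n\mathcal F_n$, and let $M:=M(n)$. Let $P^\circ,Q_1,\dots,Q_\kappa$ be kernels, and put $g_j:=F_j-F_j(P^\circ)$. If
\[
|g_k(Q_k)|\le B\qquad\text{and}\qquad\sum_{j<k}|g_j(Q_k)|\le2\beta\qquad\text{for all }k,
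\]
then $\sum_k|g_k(Q_k)|\le MB+2\kappa+2\beta M^2(1+\log\kappa)$.
\end{lemma}

\begin{proof}
For $M\le i\le\kappa$, let $I$ index the $i$ largest values of $|g_k(Q_k)|$. The sum of $|g_j(Q_k)|$ over pairs $j<k$ in $I$ is at most $2\beta i$. A uniformly random $M$-element subset of $I$ contains a given pair with probability at most $(M/i)^2$. Hence, for some $M$-element subset $I'$, the sum over pairs in $I'$ is at most $2\beta M^2/i$.

By Lemma~\ref{lem:pack}, two different subsets of $I'$ have sums of the $F_j$ within distance $1$. Subtracting them gives coefficients $\omega_j\in\{0,\pm1\}$, not all zero, with $|\sum_{j\in I'}\omega_jg_j|\le2$ everywhere. Evaluate at $Q_k$, where $k$ is the largest index with $\omega_k\ne0$. This gives $|g_k(Q_k)|\le2+2\beta M^2/i$. Since $k\in I$, the $i$th largest value obeys the same bound. Sum over $i\ge M$, and bound the remaining values by $B$.
\end{proof}

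\section{Proof of Theorem~\ref{th:lower}}\label{app:lower}

We use a two-state chain as in~\cite{jaksch,mao}, with independent epochs as in~\cite{besbes}. Let $\mathcal S=\{0,1\}$, $\mathcal A=\{\pm1\}$, $r_t(s,a)=s$ and $\gamma:=1-2/D$. Set
\[
P_t(1\mid s,a)=\tfrac12+\gamma\bigl(s-\tfrac12\bigr)+az_t,\qquad|z_t|\le x/D,
\]
where $x\le1/2$. Every row gives each state mass at least $1/(2D)$, so any two rows overlap in mass at least $1/D$.

\paragraph{Regret.}
The expected total reward is a constant plus $\sum_tw_tz_t\,\E a_t$, where $w_t:=\sum_{i=0}^{T-t-2}\gamma^i$. The action $\operatorname{sign}z_t$ is optimal in both states, so $J_T^{\mathrm{upd}}=J^\star_T$. For $t<T/2$ we have $T-t-1\ge D/2$, and thus $w_t\ge\frac D2(1-e^{-1})\ge D/4$. A wrong action at such a time costs at least $x/2$ if $|z_t|=x/D$.

\paragraph{Information.}
Suppose that the state is known to be $s$ and that $n$ given actions follow. If $z\equiv0$, the less likely final state has probability
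\[
\mu:=\frac{1-\gamma^n}2=\frac1D\sum_{i<n}\gamma^i .
\]
Any admissible $z$ moves this probability by at most $x\mu$. The Kullback--Leibler divergence between the laws for two admissible sequences is at most their $\chi^2$ divergence, and hence at most $(2x\mu)^2/(\mu/4)=16x^2\mu$.

Now take two sequences $z$ that differ only in their sign on an epoch of length $\ell$, and compare the data up to the end of that epoch. Condition on the update times and on the agent's internal randomness. If all states are revealed, then $\mu=1/D$ at each step, and the chain rule bounds the divergence by $16x^2\ell/D$. This bound applies in both feedback models. With hidden rewards, at most $2\ell/\Delta$ states of the epoch are revealed in expectation, each with $\mu\le1/2$. The divergence is then also at most $16x^2\ell/\Delta$.

In either model the divergence is thus at most $16x^2\ell/N$. Suppose that this is at most $1/2$ and that the sign is uniformly random. By Pinsker's inequality, each action in the epoch differs from the sign with probability at least $1/4$. Each time $t<T/2$ with $|z_t|=x/D$ therefore contributes at least $x/8$ to the average regret.

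\paragraph{The square-root term.}
Use one epoch, with $z_t\equiv\pm x/D$ and $x=\frac1{12}\min\{1,\sqrt{N/T}\}$. There is no drift, and the divergence is at most $1/9$. The average regret is at least $xT/16\ge c\min\{T,\sqrt{NT}\}$.

\paragraph{The drift term.}
For $\varepsilon>0$ put
\[
\varepsilon':=\min\Bigl\{\varepsilon,\frac1{DN}\Bigr\},\qquad
\ell_0:=N^{1/3}(\varepsilon'D)^{-2/3}\ge N,\qquad \ell:=\lceil\ell_0\rceil,
\]
and $x:=\frac1{12}\sqrt{N/\ell_0}=\frac1{12}(\varepsilon'DN)^{1/3}$. If $\ell>T/2$, then $\ell_0>T/4$, and the previous paragraph already gives regret $cxT$.

Otherwise, place $\lfloor T/(2\ell)\rfloor$ consecutive epochs of length $\ell$ at the start, with independent uniform signs. They cover at least $T/4$ steps. At position $i\in\{0,\dots,\ell-1\}$ of an epoch let
\[
|z_t|=\min\{\varepsilon'i,\ \varepsilon'(\ell-i),\ x/D\},
\]
and let $z_t=0$ after the last epoch. Then~\eqref{eq:drift} holds, and the divergence for each epoch is at most $2/9$. Since $\varepsilon'\ell_0=12x/D$, we have $|z_t|=x/D$ for $\ell/4\le i\le3\ell/4$, which is at least a third of the positions. The average regret is at least $xT/96$.

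In both constructions some choice of signs attains the average. The larger of the two bounds is at least $c\Phi$.\qed

\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}

Fix a window, and let $P^\circ\in\mathcal N$ be within $T^{-2}$ of its first kernel. Throughout the window,
\[
\|P_t-P^\circ\|\le\zeta:=\varepsilon L+T^{-2}.
\]
Let $u_k$ be the start of round $k$, let $Q_k$ be its model, and let $F_k$ be the sum of $f_t$ over its blocks. The following lemma is proved in Appendix~\ref{app:conc}.

\begin{lemma}\label{lem:conc}
With probability at least $1-1/T$, the following holds for all $Q',Q''\in\mathcal N$ and all $k\le\kappa$. With $\sigma_t=\sigma_t(Q',Q'')$, and with sums taken over the blocks of the first $k$ rounds,
\[
\Bigl|\sum_t\sigma_t\bigl(Y_t-f_t(P^\circ)\bigr)\Bigr|\le\frac\beta2,\qquad
\Bigl|\sum_t\sigma_t(\hat Y_t-Y_t)\Bigr|\le\frac\beta2 .
\]
\end{lemma}

\paragraph{The predictions are combinations of tests.}
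Consider the experiment that defines $f_t$, and fix $\xi_t,\dots,\xi_{t+D-1}$. The experiment starts from the state $m_t$ at time $\theta_t$ and applies fixed actions until time $t$. Inside the block, the belief $b_i$ is a function of $(i,m_i)$, and the action is a function of $(i,s_i,m_i)$. Hence the pair $(s_i,m_i)$ evolves as the configuration of a test of length at most $L$.

The mean of a $[0,1]$-valued function of a configuration is a convex combination of acceptance probabilities. The residual is a sum of $D$ such functions and one function with values in $[-2D,D]$. Splitting the latter into its positive and negative parts and averaging over the $\xi_i$ gives $f_t\in4D\,\mathcal F_{4L}$. A window has $L/D$ blocks, so every subset of $F_1,\dots,F_\kappa$ has its sum in $4L\,\mathcal F_{4L}$.

\paragraph{The total prediction error is small.}
Work on the event of Lemma~\ref{lem:conc}. Then $P^\circ\in\mathcal C$ in every round. Apply~\eqref{eq:conf} to both $Q_k$ and $P^\circ$, with the signs $\sigma_t(Q_k,P^\circ)$, and subtract. With $t$ ranging over the blocks before round $k$, this gives
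\[
\sum_{j<k}|F_j(Q_k)-F_j(P^\circ)|\le\sum_t|f_t(Q_k)-f_t(P^\circ)|\le2\beta .
\]
Also $F_k(Q_k)=0$ by~\eqref{eq:zero}, and $|F_k(P^\circ)|\le2\kappa D$ by Lemma~\ref{lem:lip}. Since $\kappa D=\sqrt{DL}\le\beta$, Lemma~\ref{lem:eluder} with $M=M(4L)$ yields
\begin{equation}\label{eq:total}
\sum_k|F_k(P^\circ)|\le C\beta M^2\log T .
\end{equation}

\paragraph{Regret in one window.}
The residuals telescope within each round, so the reward collected in the window equals $\sum_kV^{Q_k}_{u_k}(\delta_{s^\circ})+\sum_tY_t$. We use the optimistic choice of $Q_k$, then Lemma~\ref{lem:conc} with $Q'=Q''$, for which all signs equal $1$, and finally~\eqref{eq:total}. The collected reward is at least
\[
\sum_kV^{P^\circ}_{u_k}(\delta_{s^\circ})-C\beta M^2\log T .
\]
The complementary event costs at most $L/T\le1$ in expectation.

Now consider a policy that attains $J^{\mathrm{upd}}_T$. Given its observations before round $k$, its expected reward in that round is at most the value~\eqref{eq:dp} for the true kernels, evaluated at the conditional law of $s_{u_k}$. By Lemma~\ref{lem:lip}, this is at most $V^{P^\circ}_{u_k}(\delta_{s^\circ})+D+\kappa D^2\zeta$. Over the window the extra terms add up to $\kappa D+LD\zeta\le C\beta$. The expected regret in the window is therefore at most $C\beta M^2\log T$.

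\paragraph{Summing over windows.}
There are at most $2T/L$ windows, so
\[
\LR(T)\le CM^2(\log T)^2\bigl(T\sqrt{N/L}+\varepsilon DLT\bigr)
\le C(\log T)^{2E+4}\bigl(\sqrt{NT}+T(\varepsilon DN)^{1/3}\bigr).
\]
Finally, $2E+4\le6S^4A$ and $\LR(T)\le T$.\qed

\section{Analysis of the Estimation Error}\label{app:conc}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
Fix $Q'$, $Q''$ and $k$. We bound three sources of error.

\emph{Drift.} Let $\bar b_t$ be defined by~\eqref{eq:belief} with the true kernels $P_{\theta_t},\dots,P_{t-1}$. Let $\bar y_t(s)$ be the expected residual of the block under the true kernels when $s_t=s$, and put $\bar f_t:=\sum_s\bar b_t(s)\bar y_t(s)$. By contraction,
\[
\|\bar b_t-b^{P^\circ}_t\|_\tv\le\zeta\sum_{i\ge0}(1-1/D)^i=D\zeta .
\]
Replacing the kernels inside the block by $P^\circ$ changes the law of its trajectory by at most another $D\zeta$. Residuals lie in an interval of length $4D$, so $|\bar f_t-f_t(P^\circ)|\le8D^2\zeta$. The sum over the window is at most $8DL\zeta\le8\varepsilon DL^2+8$.

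\emph{Transition noise.} Number the blocks of one round by $j=1,\dots,\kappa$, with starting times $t_j$, and put
\[
X_j:=\sigma_{t_j}(Y_{t_j}-\bar f_{t_j}),\qquad|X_j|\le4D .
\]
Let $\mathcal G_j$ be the entire history, hidden states included, up to $s_{t_j}$ but before $\xi_{t_j}$. Define $\mathcal G_{\kappa+1}$ likewise at the end of the round. We claim that
\begin{equation}\label{eq:mixingale}
|\E[X_j\mid\mathcal G_i]|\le4D\,e^{-(j-i)}\qquad(i\le j).
\end{equation}

First, $\E[X_j\mid\mathcal G_j]=\sigma_{t_j}\bigl(\bar y_{t_j}(s_{t_j})-\bar f_{t_j}\bigr)$. Condition on $\mathcal G_i$, on the update times in $[t_i,t_j)$, and on the states that these updates reveal. Within a round the controller ignores observed rewards, so this conditioning determines the actions before $t_j$ as well as $\sigma_{t_j}$, $\bar y_{t_j}$ and $\bar b_{t_j}$. If an update occurred in $[t_i,t_j)$, the conditional law of $s_{t_j}$ is exactly $\bar b_{t_j}$, and the conditional mean is zero. If none occurred, this law and $\bar b_{t_j}$ are the images of $\delta_{s_{t_i}}$ and $\bar b_{t_i}$ under the same $(j-i)D$ matrices. Their distance is then at most $e^{-(j-i)}$. This proves~\eqref{eq:mixingale}.

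Let $U:=\sum_jX_j$. By~\eqref{eq:mixingale}, $|\E[U\mid\mathcal G_1]|\le7D$. Moreover,
\[
\E[U\mid\mathcal G_{i+1}]-\E[U\mid\mathcal G_i]
=X_i+\sum_{j>i}\E[X_j\mid\mathcal G_{i+1}]-\sum_{j\ge i}\E[X_j\mid\mathcal G_i]
\]
has absolute value at most $18D$. The sum over the first $k$ rounds is thus within $7D\kappa$ of a martingale with at most $\kappa^2$ increments, each bounded by $18D$. By Azuma's inequality, with probability at least $1-2e^{-\lambda}$ its absolute value is at most $(7+18\sqrt{2\lambda})\sqrt{DL}$.

\emph{Reward estimates.} With visible rewards, $\hat Y_t=Y_t$. With hidden rewards,
\[
\hat r_i-r_i(s_i,a_i)=(\Delta\xi_i-1)\,r_i(s_i,a^0_i).
\]
The variable $\xi_i$ is independent of the preceding history, which determines $s_i$, $a^0_i$ and the sign of the current block. The signed errors are therefore martingale differences, with absolute value and conditional variance at most $\Delta$. By Bernstein's inequality for martingales, their sum has absolute value at most $\sqrt{2\Delta L\lambda}+\Delta\lambda$ with probability at least $1-2e^{-\lambda}$. Here $\Delta\le2\sqrt{NL}$, because $L\ge N/4$.

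Take $\lambda=\log(4T\kappa|\mathcal N|^2)\le C\log T$ and apply a union bound. Both inequalities of the lemma follow when $C_0$ is large enough.
\end{proof}

\section{Proof of Theorem~\ref{th:lock}}\label{app:lock}

Combination locks are a standard source of hardness under partial observation~\cite{kal}. In ours, an update would reveal the lock state exactly, but the chain is rarely inside the lock. Each digit of the key is a waiting time, so a stage with two states offers $K$ possibilities.

\paragraph{The MDP.}
Let $H:=2^K$ and $\rho:=6^J/D$, so that $\rho H\le1$. The key is $(\lambda_1,\dots,\lambda_J)\in\{2^{-1},\dots,2^{-K}\}^J$. The states are the initial state $o$, a goal $g$, and the lock states $x_0$ and $x_j,y_j$ for $1\le j\le J$. We write $x_{J+1}:=g$. The reward is $1$ at $g$ and $0$ elsewhere.

At every step the chain is reset to $o$ with probability $1/D$, so any two rows overlap in mass at least $1/D$. Otherwise it moves as in the table. Under the action $\mathsf w$, it stays in place when the listed move does not occur.
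\begin{center}
\begin{tabular}{lll}
\toprule
State & Action $\mathsf w$ (wait) & Action $\mathsf n$ (next)\\
\midrule
$o$ & to $x_0$ with probability $\rho$ & stay\\
$x_0$ & to $o$ with probability $1/H$ & to $x_1$\\
$x_j$, $1\le j\le J$ & to $y_j$ with probability $\lambda_j$ & to $o$\\
$y_j$ & to $o$ with probability $\lambda_j$ & to $x_{j+1}$\\
$g$ & stay & stay\\
\bottomrule
\end{tabular}
\end{center}
In the absence of resets, the word $\mathsf w^n\mathsf n$ takes $x_j$ through $y_j$ to $x_{j+1}$ with probability
\[
\phi(n,\lambda_j):=n\lambda_j(1-\lambda_j)^{n-1}.
\]

\paragraph{A policy that knows the key.}
Repeat the word
\[
\mathsf w^H\,\mathsf n\,\mathsf w^{1/\lambda_1}\,\mathsf n\cdots\mathsf w^{1/\lambda_J}\,\mathsf n\,\mathsf n .
\]
Its length $\ell$ is at most $2(J+1)H\le D/2$. The last two letters leave the chain in $\{o,g\}$. Starting from $o$ and without resets, the chain is at $x_0$ after $H$ waits with probability
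\[
\frac{\rho}{\rho+1/H}\bigl(1-(1-\rho-1/H)^H\bigr)\ge\frac{\rho H}4 .
\]
Each stage is passed with probability $\phi(1/\lambda_j,\lambda_j)\ge1/e$. No reset occurs during the word with probability at least $1-\ell/D\ge1/2$. One repetition therefore leads from $o$ to $g$ with probability at least
\[
\frac{\rho He^{-J}}8\ge\frac{(J+1)H}{8D}\ge\frac\ell{16D}.
\]
The probability $\pi_i$ of being at $g$ after $i$ repetitions satisfies
\[
\pi_{i+1}\ge\Bigl(1-\frac\ell D\Bigr)\pi_i+\frac\ell{16D}(1-\pi_i),
\qquad\text{so}\qquad\pi_i\ge\frac{1-e^{-i\ell/D}}{17}.
\]
For $t\ge2D$, the current repetition began no earlier than time $3D/2$. Hence $\Pr(s_t=g)\ge(1-e^{-3/2})/34\ge1/50$. Since $T\ge4D$, we obtain $J^{\mathrm{upd}}_T(o)\ge T/100$.

\paragraph{The lock is rarely seen.}
Under any agent, the expected number of entries into the lock is at most $\rho T$. Each lock state is left with probability at least $1/H$ per step, whatever the action, and is not revisited during the same excursion. The expected total time in the lock is thus at most $\rho T(2J+1)H$. An update at time $t$ reveals a lock state only if $s_t$ is in the lock or an entry occurs at that step. As $\xi_t$ is independent of $s_t$,
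\begin{equation}\label{eq:seen}
\Pr(\text{a lock state is ever revealed})\le\frac{\rho T}\Delta(2J+2)H\le\frac TD\cdot\frac{24^J2^K}\Delta\le\frac1{400}.
\end{equation}

\paragraph{A fixed word rarely opens it.}
Draw the key uniformly. For every $n\ge1$,
\[
\sum_{k=1}^K\phi(n,2^{-k})\le\sum_{k=1}^K2\int_{2^{-k-1}}^{2^{-k}}n(1-y)^{n-1}\,dy\le2,
\]
and $\phi(0,\cdot)=0$. Fix an action word of length $T$. An entry time determines the numbers of waits $n_1,\dots,n_J$ between the subsequent occurrences of $\mathsf n$; if there are too few occurrences, the excursion cannot succeed. The excursion reaches $g$ with probability at most $\prod_j\phi(n_j,\lambda_j)$, whose mean over keys is at most $(2/K)^J$. A union bound over entry times gives
\begin{equation}\label{eq:open}
\Pr(\text{the word reaches }g)\le\rho T\Bigl(\frac2K\Bigr)^J=\frac TD\Bigl(\frac{12}K\Bigr)^J\le\frac1{400}.
\end{equation}

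\paragraph{Conclusion.}
Fix the update times and the agent's internal randomness. Consider the word that the agent would play if every revealed state were $o$ and every reward were zero. This word does not depend on the key. Couple the actual run with the run of this word by using the same transition noise. The two runs agree until a lock state is revealed or $g$ is reached.

By~\eqref{eq:seen} and~\eqref{eq:open}, the agent reaches $g$ with probability at most $1/200$, on average over keys. For some key, therefore, $J^{\mathrm{alg}}_T(o)\le T/200$, and $\LR(T)\ge T/100-T/200=T/200$.\qed

\end{document}
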